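# A short convergence proof for Mann implicit composite subgradient extragradient methods in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Yao and Shehu (2022) proved strong convergence of a Mann implicit composite subgradient extragradient method in a real Hilbert space. The method seeks a common solution of a pseudomonotone variational inequality, a general system of variational inequalities, and the fixed-point problems of an asymptotically nonexpansive mapping $S$ and of uniformly Lipschitzian pseudocontractions $S_n$. We give a short, self-contained proof of their theorem. It rests on one recursive inequality, for the squared error plus a multiple of the preceding residual, and it does not split into cases according to the monotonicity of the error. The proof also shows that their proviso $S^nx_n-S^{n+1}x_n\to0$ can be deleted, and that their summability condition on $\{S_n\}$ can be weakened to pointwise convergence. Their other hypotheses on the operators are retained, as are their conditions on the viscosity and Mann weights.

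**MSC:** 47H09; 47H10; 47J20; 47J25

**Keywords:** Subgradient extragradient method; Viscosity approximation; General system of variational inequalities; Asymptotically nonexpansive mapping; Pseudocontractive mapping

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $\mathrm{Fix}(T)$ for the set of fixed points of $T$. A self-mapping $T$ of a set $D\subset H$ is *asymptotically nonexpansive* if there are numbers $\theta_n\ge0$ with $\theta_n\to0$ and

$$\|T^nu-T^nv\|\le(1+\theta_n)\|u-v\|\quad\forall n\ge1,\ u,v\in D.$$

The variational inequality problem (VIP) for an operator $A$ asks for a point of

$$\mathrm{VI}(C,A):=\{u\in C:\langle Au,v-u\rangle\ge0\ \ \forall v\in C\}.$$

Korpelevich's extragradient method [1] uses two projections onto $C$ in each step. The subgradient extragradient method of Censor, Gibali and Reich [2] replaces the second by a projection onto a half-space.

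Given $B_1,B_2:C\to H$ and $\mu_1,\mu_2>0$, the general system of variational inequalities (GSVI) asks for $(u^*,v^*)\in C\times C$ with

$$\langle\mu_1B_1v^*+u^*-v^*,w-u^*\rangle\ge0,\qquad\langle\mu_2B_2u^*+v^*-u^*,w-v^*\rangle\ge0\quad\forall w\in C.$$

Ceng, Wang and Yao [3] observed that this amounts to $v^*=P_C(I-\mu_2B_2)u^*$ and $u^*\in\mathrm{Fix}(G)$, where

$$G:=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2).\tag{1.1}$$

Ceng and Wen [4] treated the GSVI together with the fixed-point problems of an asymptotically nonexpansive mapping $S$ and of countably many pseudocontractions $S_n$. Thong and Hieu [5] and Ceng and Shang [6] studied line-search subgradient extragradient methods with fixed-point constraints. Ceng, Yao and Shehu [7] combined these schemes, using Moudafi's viscosity term [8], into Algorithm 3.1 below. Their main result, [7, Theorem 3.1], says that the iterates converge strongly to the common solution selected by a hierarchical variational inequality (HVI), provided that

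$$S^nx_n-S^{n+1}x_n\to0.\tag{1.2}$$

Related provisos appear in [4, 6]. The proof in [7] derives several separate recursive estimates and passes to the resolvent of $\lim_nS_n$. It then treats two cases by means of the lemmas of Maingé [9] and Xu [10].

Shorter ways to finish such proofs are known when each step is quasinonexpansive; see Saejung and Yotkaew [11] and Aoyama and Kohsaka [12]. The closest to ours compares the residual with the viscosity weight, as in Yao et al. [13] and in Sulaver [14, Lemmas 2.1 and 2.2]. These arguments identify weak cluster points from the residual of a single step. That does not suffice here without (1.2), because $S^nx-x=0$ for one value of $n$ does not imply $Sx=x$. Moreover, $S^n$ need not be quasinonexpansive.

In this paper we add a multiple of the preceding residual to the squared error. The resulting inequality controls two consecutive residuals at once, and these identify the fixed points of $S$. Under conditions (C1)–(C6) of Sect. 3, which follow from the standing hypotheses of [7], this gives the theorem without (1.2). Apart from elementary facts about Hilbert spaces, the only tool used without proof is Banach's contraction principle. Section 4 contains an example.

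## 2 Preliminaries

Let $D\subset H$. A mapping $F:D\to H$ is called

(a) *pseudomonotone* if $\langle Fu,v-u\rangle\ge0$ implies $\langle Fv,v-u\rangle\ge0$, for all $u,v\in D$;

(b) *pseudocontractive* if $I-F$ is monotone, that is, $\langle Fu-Fv,u-v\rangle\le\|u-v\|^2$ for all $u,v\in D$;

(c) *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if $\langle Fu-Fv,u-v\rangle\ge\alpha\|Fu-Fv\|^2$ for all $u,v\in D$.

For a nonempty closed convex set $K$, the projection $P_K$ is firmly nonexpansive, and $P_Ku$ is the only point of $K$ with

$$\langle u-P_Ku,v-P_Ku\rangle\le0\quad\forall v\in K.\tag{2.1}$$

For $\lambda_i\ge0$ with $\lambda_1+\lambda_2+\lambda_3=1$, expanding the square gives

$$\Big\|\sum_i\lambda_iv_i\Big\|^2=\sum_i\lambda_i\|v_i\|^2-\sum_{i<j}\lambda_i\lambda_j\|v_i-v_j\|^2.\tag{2.2}$$

The next three lemmas are classical. We include their proofs for completeness.

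**Lemma 2.1** (cf. [15, Chap. 4]). *Let $B_1,B_2:C\to H$ be $\alpha$- and $\beta$-inverse-strongly monotone, respectively, and let $0<\mu_1<2\alpha$ and $0<\mu_2<2\beta$. Then there is $\nu>0$ such that*

$$\|Gu-Gv\|^2\le\|u-v\|^2-\nu\|(u-Gu)-(v-Gv)\|^2\quad\forall u,v\in C.$$

*Proof.* The mappings $P_C$, $I-\mu_1B_1$ and $I-\mu_2B_2$ satisfy an inequality of this form with constants $1$, $2\alpha/\mu_1-1$ and $2\beta/\mu_2-1$. If two mappings satisfy it with constants $\nu_1,\nu_2$, their composition satisfies it with $\frac12\min\{\nu_1,\nu_2\}$, because $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. □

**Lemma 2.2** (Minty's lemma; cf. [16]). *If $F:C\to H$ is continuous and pseudomonotone, then*

$$\mathrm{VI}(C,F)=\{z\in C:\langle Fv,v-z\rangle\ge0\ \ \forall v\in C\},$$

*so this set is closed and convex. For a continuous pseudocontraction $T:C\to C$ this applies to $F=I-T$, and $\mathrm{VI}(C,I-T)=\mathrm{Fix}(T)$.*

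*Proof.* Pseudomonotonicity gives the inclusion $\subset$. For the converse, replace $v$ by $z+s(v-z)$, divide by $s$, and let $s\downarrow0$. Finally, if $z\in\mathrm{VI}(C,I-T)$, the choice $v=Tz$ gives $\|z-Tz\|^2\le0$. The reverse inclusion is clear. □

**Lemma 2.3** (cf. [17, 18]). *Let $T:C\to C$ be asymptotically nonexpansive. Then $\mathrm{Fix}(T)$ is closed and convex. If $v_k\in C$, $v_k\rightharpoonup z$ and $v_k-Tv_k\to0$, then $Tz=z$.*

*Proof.* Since $T$ is continuous, $\mathrm{Fix}(T)$ is closed, and $T^mz\to z$ implies $Tz=z$. If $z=sp+(1-s)q$ with $p,q\in\mathrm{Fix}(T)$ and $s\in[0,1]$, then (2.2) gives

$$\begin{aligned}\|T^mz-z\|^2&=s\|T^mz-p\|^2+(1-s)\|T^mz-q\|^2-s(1-s)\|p-q\|^2\\&\le\theta_m(2+\theta_m)s(1-s)\|p-q\|^2\to0.\end{aligned}$$

This proves convexity. For the last assertion, fix $m$. Since $T$ is Lipschitzian, $v_k-T^mv_k\to0$, so $\|v_k-T^mz\|\le(1+\theta_m)\|v_k-z\|+o(1)$ as $k\to\infty$. By weak convergence,

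$$\|T^mz-z\|^2=\lim_{k\to\infty}\big(\|v_k-T^mz\|^2-\|v_k-z\|^2\big)\le\theta_m(2+\theta_m)\sup_k\|v_k-z\|^2.$$

Now let $m\to\infty$. □

## 3 Main results

The following conditions are in force throughout this section.

- **(C1)** $A:H\to H$ is pseudomonotone and $L$-Lipschitzian, and $\|Au\|\le\liminf_n\|Av_n\|$ whenever $\{v_n\}\subset C$ and $v_n\rightharpoonup u$.
- **(C2)** $B_1,B_2,\mu_1,\mu_2$ are as in Lemma 2.1, $G$ is given by (1.1), and $f:C\to C$ is a contraction with constant $\delta\in[0,1)$.
- **(C3)** $S:H\to C$ is asymptotically nonexpansive on $H$, with sequence $\{\theta_n\}$.
- **(C4)** Each $S_n:C\to C$, $n\ge1$, is a $\varsigma$-Lipschitzian pseudocontraction. The strong limit $\hat Sx:=\lim_nS_nx$ exists for every $x\in C$, and $\mathrm{Fix}(\hat S)=\bigcap_{n\ge1}\mathrm{Fix}(S_n)$.
- **(C5)** $\Omega:=\mathrm{Fix}(S)\cap\bigcap_{n\ge1}\mathrm{Fix}(S_n)\cap\mathrm{Fix}(G)\cap\mathrm{VI}(C,A)$ is nonempty.
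- **(C6)** $\sigma_n\in(0,1]$ and $\alpha_n,\beta_n,\gamma_n\in(0,1)$ satisfy $\alpha_n+\beta_n+\gamma_n=1$ and
  - (i) $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\theta_n/\alpha_n\to0$;
  - (ii) $\limsup_n\sigma_n<1$;
  - (iii) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$.

**Algorithm 3.1** ([7]). *Initialization:* Choose $\gamma>0$, $\mu,\ell\in(0,1)$ and $x_1\in C$.

*Iterative steps:* Given $x_n$, proceed as follows.

*Step 1.* Find $u_n\in C$ with $u_n=\sigma_nx_n+(1-\sigma_n)S_nu_n$, and put $w_n=Gu_n$. Let $\tau_n$ be the largest number in $\{\gamma,\gamma\ell,\gamma\ell^2,\dots\}$ for which $y_n=P_C(w_n-\tau_nAw_n)$ satisfies

$$\tau_n\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|.\tag{3.1}$$

*Step 2.* Put $z_n=P_{C_n}(w_n-\tau_nAy_n)$, where $C_n:=\{y\in H:\langle w_n-\tau_nAw_n-y_n,y-y_n\rangle\le0\}$.

*Step 3.* Put

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nS^nz_n.\tag{3.2}$$

Formula (3.2) of [7] displays $S_nz_n$, which need not be defined because $z_n$ may lie outside $C$. The proofs and the example in [7] use $S^nz_n$, as we do.

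**Lemma 3.1.** *Algorithm 3.1 is well defined, $\{x_n\}\subset C$, and $\tau_n\ge\min\{\gamma,\mu\ell/L\}$. Moreover, exactly one $x^*\in\Omega$ solves the HVI*

$$\langle(I-f)x^*,p-x^*\rangle\ge0\quad\forall p\in\Omega.\tag{3.3}$$

*Proof.* Let $x_n\in C$ and $Tu:=\sigma_nx_n+(1-\sigma_n)S_nu$. Then $T$ maps $C$ into $C$, and $I-T$ is $\sigma_n$-strongly monotone and $(1+\varsigma)$-Lipschitzian. For $s=\sigma_n/(1+\varsigma)^2$, the self-mapping $I-s(I-T)$ of $C$ is therefore a contraction with constant $\sqrt{1-s\sigma_n}$. So $u_n$ exists and is unique. Every trial step not exceeding $\mu/L$ passes the test (3.1), which gives the existence of $\tau_n$ and its lower bound. By (3.2), $x_{n+1}\in C$.

The pointwise limit $\hat S$ is a $\varsigma$-Lipschitzian pseudocontraction, and $G$ is nonexpansive by Lemma 2.1. Hence $\Omega$ is closed and convex by Lemmas 2.2 and 2.3. By (2.1), the solutions of (3.3) are the fixed points of the contraction $P_\Omega f$. □

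Put $t_n:=S^nz_n\in C$ and define the residuals

$$d_n:=\|x_n-u_n\|^2+\|u_n-w_n\|^2+\|w_n-y_n\|^2+\|y_n-z_n\|^2,\qquad r_n:=d_n+\|x_n-t_n\|^2.$$

**Lemma 3.2.** *Let $\nu_0:=\min\{\nu,1-\mu\}$, with $\nu$ as in Lemma 2.1. For all $p\in\Omega$ and $n\ge1$,*

$$\|z_n-p\|^2\le\|x_n-p\|^2-\nu_0d_n.$$

*Proof.* The equation for $u_n$ can be written as

$$\sigma_n(x_n-u_n)=(1-\sigma_n)(u_n-S_nu_n).\tag{3.4}$$

Since $I-S_n$ is monotone and vanishes at $p$, it follows that $\langle x_n-u_n,u_n-p\rangle\ge0$. This and Lemma 2.1 give

$$\|u_n-p\|^2\le\|x_n-p\|^2-\|x_n-u_n\|^2,\qquad\|w_n-p\|^2\le\|u_n-p\|^2-\nu\|u_n-w_n\|^2.\tag{3.5}$$

By (2.1) we have $p\in C\subset C_n$, and hence $\langle w_n-z_n,z_n-p\rangle\ge\tau_n\langle Ay_n,z_n-p\rangle$. Since $z_n\in C_n$, we also have $\langle w_n-y_n,y_n-z_n\rangle\ge\tau_n\langle Aw_n,y_n-z_n\rangle$. Pseudomonotonicity gives $\langle Ay_n,y_n-p\rangle\ge0$. Using these facts and (3.1), we obtain

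$$\begin{aligned}&\|w_n-p\|^2-\|z_n-p\|^2-\|w_n-y_n\|^2-\|y_n-z_n\|^2\\&\quad=2\langle w_n-z_n,z_n-p\rangle+2\langle w_n-y_n,y_n-z_n\rangle\\&\quad\ge2\tau_n\langle Ay_n,y_n-p\rangle+2\tau_n\langle Aw_n-Ay_n,y_n-z_n\rangle\\&\quad\ge-\mu\big(\|w_n-y_n\|^2+\|y_n-z_n\|^2\big).\end{aligned}$$

Combining this with (3.5) proves the lemma. □

**Lemma 3.3.** *Suppose that $\{x_n\}$ is bounded, and that $r_{n-1}+r_n\to0$ and $x_{n+1}\rightharpoonup\bar x$ as $n\to\infty$ in an infinite set $J$ of indices. Then $\bar x\in\Omega$.*

*Proof.* All limits are taken along $J$. By (3.2),

$$x_{m+1}-x_m=\alpha_m(f(x_m)-x_m)+\gamma_m(t_m-x_m),\tag{3.6}$$

and this tends to $0$ for $m=n-1$ and for $m=n$. Hence the mutual distances of the points

$$x_{n+1},\quad x_m,\ u_m,\ w_m,\ y_m,\ z_m,\ t_m\qquad(m=n-1,n)$$

tend to $0$, and all of them converge weakly to $\bar x\in C$.

*The mappings $S$ and $G$.* We have

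$$\|t_n-St_{n-1}\|=\|S^nz_n-S^nz_{n-1}\|\le(1+\theta_n)\|z_n-z_{n-1}\|\to0.\tag{3.7}$$

Thus $t_{n-1}-St_{n-1}\to0$. Also $u_n-Gu_n=u_n-w_n\to0$. Lemma 2.3 gives $S\bar x=G\bar x=\bar x$.

*The mappings $S_n$.* By (3.4) and (C6)(ii), $u_n-S_nu_n\to0$. For $v\in C$, monotonicity of $I-S_n$ gives

$$\langle v-S_nv,v-u_n\rangle\ge\langle u_n-S_nu_n,v-u_n\rangle\to0.$$

Since $S_nv\to\hat Sv$, we get $\langle v-\hat Sv,v-\bar x\rangle\ge0$. By Lemma 2.2 and (C4), $\bar x\in\bigcap_{i\ge1}\mathrm{Fix}(S_i)$.

*The operator $A$.* If $A\bar x=0$, then $\bar x\in\mathrm{VI}(C,A)$. Otherwise $\liminf\|Aw_n\|>0$ by (C1). Fix $v\in C$. By (2.1) and the lower bound on $\tau_n$,

$$\langle Aw_n,v-y_n\rangle\ge\tau_n^{-1}\langle w_n-y_n,v-y_n\rangle\to0.$$

As $\{Aw_n\}$ is bounded and $w_n-y_n\to0$, it follows that $\epsilon_n:=\max\{0,\langle Aw_n,w_n-v\rangle\}\to0$. For large $n$ put $v_n:=v+\epsilon_nAw_n/\|Aw_n\|^2$. Then $v_n\to v$ and $\langle Aw_n,v_n-w_n\rangle\ge0$. Pseudomonotonicity gives $\langle Av_n,v_n-w_n\rangle\ge0$, and in the limit $\langle Av,v-\bar x\rangle\ge0$. By Lemma 2.2, $\bar x\in\mathrm{VI}(C,A)$. □

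**Theorem 3.1.** *Under (C1)–(C6), the sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to the unique solution $x^*\in\Omega$ of the HVI (3.3).*

*Proof.* Put

$$a_n:=\|x_n-x^*\|^2,\qquad g:=f(x^*)-x^*,\qquad h_n:=2\langle g,x_{n+1}-x^*\rangle,\qquad\kappa:=\frac{1-\delta}2.$$

*Step 1. A recursive inequality, and boundedness.* By (2.2) and Lemma 3.2,

$$\begin{aligned}a_{n+1}-\alpha_nh_n&\le\|x_{n+1}-x^*-\alpha_ng\|^2\\&=\|\alpha_n(f(x_n)-f(x^*))+\beta_n(x_n-x^*)+\gamma_n(t_n-x^*)\|^2\\&\le(\alpha_n\delta+\beta_n)a_n+\gamma_n(1+\theta_n)^2(a_n-\nu_0d_n)-\beta_n\gamma_n\|x_n-t_n\|^2.\end{aligned}$$

By (C6), there are $c>0$ and $N\ge2$ such that $\theta_n(2+\theta_n)\le\kappa\alpha_n$ and $\gamma_n\min\{\nu_0,\beta_n\}\ge3c$ for $n\ge N$. Since $\alpha_n\delta+\beta_n+\gamma_n=1-2\kappa\alpha_n$, we obtain

$$a_{n+1}\le(1-\kappa\alpha_n)a_n+\alpha_nh_n-3cr_n\quad\forall n\ge N.\tag{3.8}$$

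Whenever $n\ge N$ and $a_{n+1}>a_n$, this gives $\kappa a_{n+1}\le h_n\le2\|g\|\sqrt{a_{n+1}}$. Hence $a_{n+1}\le\max\{a_n,4\|g\|^2/\kappa^2\}$ for all $n\ge N$. So $\{x_n\}$ and $\{h_n\}$ are bounded.

*Step 2. Convergence.* Put $E_n:=a_n+2cr_{n-1}$. Add $2cr_n$ to both sides of (3.8) and use $1-\kappa\alpha_n\ge\frac12$. This yields

$$E_{n+1}\le(1-\kappa\alpha_n)E_n+\alpha_nh_n-c(r_{n-1}+r_n)\quad\forall n\ge N.\tag{3.9}$$

Fix $\varepsilon>0$. We claim that

$$\alpha_nh_n-c(r_{n-1}+r_n)\le\kappa\varepsilon\alpha_n\quad\text{for all large }n.\tag{3.10}$$

Otherwise there are infinitely many $n$ with

$$h_n>\kappa\varepsilon\qquad\text{and}\qquad c(r_{n-1}+r_n)<\alpha_nh_n.$$

Along these indices $r_{n-1}+r_n\to0$, and along a further subsequence $x_{n+1}\rightharpoonup\bar x$ for some $\bar x$. Lemma 3.3 gives $\bar x\in\Omega$. By (3.3), $h_n\to2\langle g,\bar x-x^*\rangle\le0$ along that subsequence, which contradicts $h_n>\kappa\varepsilon$.

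By (3.9) and (3.10), for all large $n$,

$$E_{n+1}-\varepsilon\le(1-\kappa\alpha_n)(E_n-\varepsilon).$$

Since $\sum_n\alpha_n=\infty$, every tail of the product $\prod_n(1-\kappa\alpha_n)$ is zero, so $\limsup_nE_n\le\varepsilon$. As $\varepsilon$ is arbitrary and $0\le a_n\le E_n$, we conclude that $x_n\to x^*$. □

The same proof covers the three variants treated in [7, Theorems 3.2–3.4].

**Theorem 3.2.** *Under (C1)–(C6), the conclusion of Theorem 3.1 remains true after either or both of the following changes in (3.2):*

(a) *$\beta_nx_n$ is replaced by $\beta_nu_n$;*

(b) *$S$ is assumed to be nonexpansive, and $S^nz_n$ is replaced by $Sz_n$.*

*Proof.* Neither change affects Lemmas 3.1 and 3.2.

For (a), take $r_n:=d_n+\|u_n-t_n\|^2$. Since $\|u_n-x^*\|^2\le a_n$ by (3.5), the computation in Step 1 again gives (3.8). The right side of (3.6) gains the term $\beta_m(u_m-x_m)$, which tends to $0$ when $r_m$ does. So Lemma 3.3 still holds.

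For (b), take $t_n:=Sz_n$ and $\theta_n:=0$, and replace (3.7) by $\|t_n-St_n\|\le\|z_n-t_n\|\to0$.

The rest of the proof is unchanged. □

**Remark 3.1.** The relation to earlier work is as follows.

(i) Theorems 3.1 and 3.2 contain Theorems 3.1–3.4 of [7]. We do not assume (1.2), nor $\liminf_n\sigma_n>0$, nor the summability of $\sup_{x\in D}\|S_nx-S_{n+1}x\|$ for bounded sets $D\subset C$. In fact (1.2) is a consequence of Theorem 3.1, since

$$\|S^nx_n-S^{n+1}x_n\|\le(2+\theta_n+\theta_{n+1})\|x_n-x^*\|.$$

(ii) Three parts of the proof in [7] are no longer needed. Lemma 2.1 replaces the separate estimates for $B_1$, $B_2$ and the intermediate projection. One monotonicity inequality replaces the uniform convergence of $S_n$ and the resolvent $(2I-\hat S)^{-1}$. The recursion (3.9) replaces the two-case analysis, and boundedness comes from the same inequality (3.8).

(iii) Several ingredients are borrowed. The extragradient estimate in Lemma 3.2 is the usual one [2, 5, 7]. The perturbed test point $v_n$ in Lemma 3.3 follows Vuong [19] and [7]. Comparing consecutive powers as in (3.7) goes back to Schu [20], and the argument for (3.10) is of the kind used in [13, 14]. Lyapunov functions that carry a term from the preceding step are familiar from Popov's method [21]. The contribution here is to use such a function, $E_n$, to make Schu's comparison available along the subsequences that arise in a viscosity argument.

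## 4 Applications

We illustrate Theorem 3.1 with data that the hypotheses of [7] do not cover. Let $H=\mathbf R^2$, $C=[-1,1]^2$ and $\mu_1=\mu_2=\frac12$. Put $\lambda_n=1$ for odd $n$ and $\lambda_n=1-\frac1n$ for even $n$, and define

$$A(\xi,\eta)=\Big(0,\frac{\eta}{1+\eta^2}\Big),\qquad B_1(\xi,\eta)=B_2(\xi,\eta)=(0,\eta),\qquad f(\xi,\eta)=\Big(\frac\xi2+\frac14,\frac\eta2+\frac12\Big),$$

$$S(\xi,\eta)=P_C(\xi,-\eta),\qquad S_n(\xi,\eta)=(\xi,-\lambda_n\eta^3).$$

The operator $A$ is $1$-Lipschitzian. It is pseudomonotone because $\eta(\eta'-\eta)\ge0$ implies $\eta'(\eta'-\eta)\ge0$, and the last requirement in (C1) follows from continuity in finite dimension. The operators $B_i$ are $1$-inverse-strongly monotone, $G(\xi,\eta)=(\xi,\eta/4)$, and $S$ is nonexpansive. The $S_n$ are $3$-Lipschitzian pseudocontractions of $C$ that converge to $\hat S(\xi,\eta)=(\xi,-\eta^3)$. All the fixed-point sets in (C4) and (C5), as well as $\mathrm{VI}(C,A)$, equal $\Omega=[-1,1]\times\{0\}$.

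Take $\sigma_n=\gamma_n=\frac12$, $\alpha_n=\frac1{2(n+1)}$ and $\beta_n=\frac12-\alpha_n$. Then (C1)–(C6) hold, and Theorem 3.1 gives $x_n\to x^*=P_\Omega f(x^*)=(\frac12,0)$ for every $x_1\in C$.

The summability hypothesis of [7] fails here, since $\sup_{x\in C}\|S_nx-S_{n+1}x\|\ge\frac1{n+1}$. Moreover,

$$\|S^nx-S^{n+1}x\|=2\,\mathrm{dist}(x,\Omega)\quad\forall x\in C.$$

For these data, checking (1.2) in advance would thus amount to proving that the iterates approach the solution set.
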